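\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\nbr}[1]{\|#1\|}

\title{Feature Hashing, One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf Keywords}: feature hashing, concentration inequalities, dimensionality reduction
\end{center}

\begin{abstract}
Feature hashing nearly preserves the length of any vector without large coordinates. We give a short proof of the exponential tail bound of Weinberger et al., using only Markov's inequality and the estimate $\cosh t\le 1+t^2$ for $t^2\le 8$. The proof improves both constants in their theorem, and its condition on the coordinates does not involve the number of buckets.
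\end{abstract}

\section{Introduction}
\label{sec:intro}

Feature hashing compresses a high dimensional vector $x$ by giving each coordinate $j$ a random sign $\xi(j)$ and adding it to a random bucket $h(j)\in\{1,\dots,m\}$. With $e_1,\dots,e_m$ the standard basis of $\RR^m$, the result is
\begin{equation}
\label{eq:phi}
\phi(x):=\sum_j \xi(j)\,x_j\,e_{h(j)}.
\end{equation}
The main theorem of \citet[Theorem~3 of the corrected arXiv version]{W09} states that a unit vector $x$ satisfies $\Pr[\,|\nbr{\phi(x)}_2^2-1|\ge\epsilon\,]\le 2\delta$ whenever
\begin{equation}
\label{eq:old}
m\ge \frac{72\log(1/\delta)}{\epsilon^2}
\qquad\text{and}\qquad
\nbr{x}_\infty\le\frac{\epsilon}{18\sqrt{\log(1/\delta)\log(m/\delta)}}.
\end{equation}

The proofs of such bounds that we know follow one of two routes. The first shows that $h$ spreads the mass of $x$ evenly over the buckets, and then appeals to the inequality of Talagrand, of Hanson and Wright, or of Fortuin, Kasteleyn and Ginibre (FKG). The second estimates high moments of the error, by counting graphs or through general moment inequalities.

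Both routes can be avoided. We hash the coordinates one after another and stop if the error reaches $\epsilon$, as \citet{Li24} does for projections with sub-Gaussian columns. Until that moment the hashed vector has squared length at most $2$. This one fact bounds both the variance of the next step and its size, so there is no need to know how the mass is spread over the buckets.

The contributions are as follows: 1.~In section~\ref{sec:conc} we prove the theorem, under weaker hypotheses than~\eqref{eq:old}, from a single elementary lemma. 2.~In section~\ref{sec:large} we show that a second use of that lemma recovers the range of \citet{KN10}, in which $\nbr{x}_\infty$ scales as $\sqrt{\epsilon}$, with small explicit constants.

\section{Hash Functions}
\label{sec:hash}

We work with the signed hash map of \citet{W09}. As in their analysis, the hash functions are fully random.

\begin{definition}
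\label{def:hash}
Let $h(1),h(2),\dots$ be uniform on $\{1,\dots,m\}$ and let $\xi(1),\xi(2),\dots$ be uniform on $\{\pm1\}$, all mutually independent. The hashed feature map $\phi$ is given by~\eqref{eq:phi}, and $\nbr{x}_\phi:=\nbr{\phi(x)}_2$.
\end{definition}

Throughout, $\epsilon,\delta\in(0,1)$ and logarithms are natural. We take $x\in\RR^d$ with $d$ arbitrary. Appendix~\ref{app:infinite} records the routine limit that extends Theorem~\ref{th:main} and Corollary~\ref{cor:old} to all $x\in\ell_2$.

\section{Analysis}
\label{sec:analysis}

We measure errors through the hyperbolic cosine, which handles both tails at once. The lemma below describes the effect of one random sign and one random bucket.

\begin{lemma}
\label{lem:step}
Fix $a\in\RR$ and $v\in\RR^m$ with $\nbr{v}_\infty^2\le 8$. Then for every $j$,
\[
\Eb\cosh\bigl(a+\xi(j)\,v_{h(j)}\bigr)\le e^{\nbr{v}_2^2/m}\cosh a .
\]
\end{lemma}

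\begin{proof}
By its power series, $(\cosh t-1)/t^2$ increases with $t^2$. Since $\cosh\sqrt8=8.48\ldots<9$, we have $\cosh t\le 1+t^2$ for $t^2\le8$. Averaging over the sign and the bucket, the left side therefore equals
\[
\cosh a\cdot\frac1m\sum_{i=1}^m\cosh v_i
\;\le\;\cosh a\cdot\Bigl(1+\frac{\nbr{v}_2^2}{m}\Bigr)
\;\le\; e^{\nbr{v}_2^2/m}\cosh a. \qedhere
\]
\end{proof}

\subsection{Concentration of the Hashed Norm}
\label{sec:conc}

Applying the lemma once for each coordinate gives the tail bound.

\begin{theorem}
\label{th:main}
Let $\nbr{x}_2=1$. If $m\ge 32\log(1/\delta)/\epsilon^2$ and $\nbr{x}_\infty\le\epsilon/(2\log(1/\delta))$, then
\[
\Pr\bigl[\,|\nbr{x}_\phi^2-1|\ge\epsilon\,\bigr]\le2\delta .
\]
\end{theorem}

\begin{proof}
Put $\lambda=2\log(1/\delta)/\epsilon$. The two hypotheses say that $8\lambda^2/m\le\log(1/\delta)$ and $\lambda\nbr{x}_\infty\le1$. Denote the hashed vector and its error after $j$ coordinates by
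\[
S_j=\sum_{k\le j}\xi(k)\,x_k\,e_{h(k)},\qquad Z_j=\nbr{S_j}_2^2-\sum_{k\le j}x_k^2 .
\]
Then $Z_0=0$ and $Z_d=\nbr{x}_\phi^2-1$, and expanding the square gives
\begin{equation}
\label{eq:increment}
Z_j=Z_{j-1}+2\,\xi(j)\,x_j\,(S_{j-1})_{h(j)} .
\end{equation}
Let $\tau$ be the first $j$ with $|Z_j|\ge\epsilon$, or $\infty$ if there is none, and let $Y_j=Z_{\min(j,\tau)}$.

Condition on $h(k)$ and $\xi(k)$ for all $k<j$. This fixes $S_{j-1}$, $Y_{j-1}$, and whether $\tau<j$. By~\eqref{eq:increment},
\begin{equation}
\label{eq:v}
\lambda Y_j=\lambda Y_{j-1}+\xi(j)\,v_{h(j)},
\qquad\text{where}\quad
v=\begin{cases}2\lambda x_jS_{j-1}&\text{if }\tau\ge j,\\ 0&\text{if }\tau<j.\end{cases}
\end{equation}
If $\tau\ge j$, then $\nbr{S_{j-1}}_2^2\le 1+Z_{j-1}\le2$. So in both cases
\[
\nbr{v}_\infty^2\le\nbr{v}_2^2\le8\lambda^2x_j^2\le8 .
\]
Applying Lemma~\ref{lem:step} and removing the conditioning, we get $\Eb\cosh(\lambda Y_j)\le e^{8\lambda^2x_j^2/m}\,\Eb\cosh(\lambda Y_{j-1})$. Iterating from $Y_0=0$,
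\begin{equation}
\label{eq:mgf}
\Eb\cosh(\lambda Y_d)\le e^{8\lambda^2/m}\le1/\delta .
\end{equation}
If $|Z_d|\ge\epsilon$, then $\tau\le d$, so $|Y_d|\ge\epsilon$ and $\cosh(\lambda Y_d)\ge e^{\lambda\epsilon}/2=1/(2\delta^2)$. By~\eqref{eq:mgf} and Markov's inequality, this has probability at most $2\delta$.
\end{proof}

The original statement, with its constants, is a special case.

\begin{corollary}[Theorem~3 of Weinberger et al.]
\label{cor:old}
If $\nbr{x}_2=1$ and~\eqref{eq:old} holds, then $\Pr[\,|\nbr{x}_\phi^2-1|\ge\epsilon\,]\le2\delta$.
\end{corollary}

\begin{proof}
We have $72\ge32$ and $18\sqrt{\log(1/\delta)\log(m/\delta)}\ge2\log(1/\delta)$, so Theorem~\ref{th:main} applies.
\end{proof}

\subsection{Larger Coordinates}
\label{sec:large}

The proof above bounds the content of a single bucket by the length of the whole hashed vector. That is enough for~\eqref{eq:old}, but it is wasteful when $\epsilon$ is small. Lemma~\ref{lem:step} also controls each bucket separately, and stopping as soon as a bucket becomes large gives the following supplement. It is proved in appendix~\ref{app:large}.

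\begin{theorem}
\label{th:large}
Let $\nbr{x}_2=1$. If $m\ge32\log(1/\delta)/\epsilon^2$ and $\nbr{x}_\infty^2\le\epsilon/\bigl(\log(1/\delta)\log(m/\delta)\bigr)$, then
\[
\Pr\bigl[\,|\nbr{x}_\phi^2-1|\ge\epsilon\,\bigr]\le4\delta .
\]
\end{theorem}

To treat an arbitrary unit vector, \citet{W09} hash $c$ scaled copies of it, that is, the vector $c^{-1/2}(x,\dots,x)\in\RR^{cd}$. Its squared coordinates are at most $1/c$. It thus meets the condition of Theorem~\ref{th:large} once $c\ge\epsilon^{-1}\log(1/\delta)\log(m/\delta)$.

\section{Related Work}
\label{sec:related}

Up to constants, Theorems~\ref{th:main} and~\ref{th:large} are known. We therefore compare methods of proof.

{\bfseries \citet{W09}} use an argument that they credit to Sarl\'os and Kumar. Bernstein's inequality and a union bound control the mass of every bucket. This gives an operator norm bound, which is passed to a lemma of \citet{LAS08} that rests on Talagrand's inequality. The union bound is the source of the factor $\log(m/\delta)$ in~\eqref{eq:old}.

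{\bfseries \citet{DKS10}} allow $\nbr{x}_\infty$ to scale as $\sqrt\epsilon$. They also begin with the bucket masses, then bound a truncated moment generating function for each bucket, and combine the buckets with the FKG inequality. {\bfseries \citet{KN10}} reach the range of Theorem~\ref{th:large}, by what is in our view the most direct earlier argument. They apply the Hanson--Wright inequality to the matrix of collisions, after separate moment computations for its Frobenius and operator norms. Our proof needs none of these three ingredients. On the other hand, theirs works for hash functions of limited independence, which we do not treat.

{\bfseries \citet{FKL18}} determine the largest admissible $\nbr{x}_\infty$ up to constant factors by counting Eulerian multigraphs. \citet{J19} extends this to several nonzero entries per column, and \citet{STT22} obtain explicit moment bounds from decoupling, majorization and moment inequalities for sums. We do not recover the tight tradeoff. {\bfseries \citet{CJN18}} give two simple analyses of a related transform, which has on the order of $\epsilon m$ nonzero entries per column where feature hashing has one.

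{\bfseries \citet{Li24}} is closest in method. The recursion~\eqref{eq:increment}, for general unit columns, appears there, as does the idea of stopping at the first large error in order to bound the next step. Li's theorem concerns adaptively chosen coefficients and is proved with a self-normalized inequality. It assumes sub-Gaussian columns with variance proxy $O(1/m)$. This excludes feature hashing, since the column $\xi(j)e_{h(j)}$ has variance proxy $\Omega(1/\log m)$. What we add is the observation that the sub-Gaussian estimate does hold for the bounded test vectors of Lemma~\ref{lem:step}, and that the same stopping rule, with the hypothesis on $\nbr{x}_\infty$, keeps every test vector in that range.

The remaining devices are classical. Lemma~\ref{lem:step} is a version of the one-step estimate behind Bernstein's inequality and its martingale form, due to {\bfseries \citet{F75}}. The hyperbolic cosine is used as a potential for martingales by {\bfseries \citet{P94}}, among others. No result from any of these papers is assumed in our proofs.

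\section{Conclusion}
\label{sec:conclusion}

We have proved the tail bound for feature hashing by one induction over the coordinates and one use of Markov's inequality. Averaging over the bucket together with the sign makes the cost of each step depend only on the current length of the hashed vector, which is the quantity already being controlled. The constants $72$ and $18$ become $32$ and $2$, and $\log(m/\delta)$ becomes $\log(1/\delta)$.

\begin{thebibliography}{99}

\bibitem[Cohen et al.(2018)]{CJN18}
Cohen, M.~B., Jayram, T.~S., \& Nelson, J. (2018).
Simple analyses of the sparse Johnson--Lindenstrauss transform.
\emph{Symposium on Simplicity in Algorithms}, 15:1--15:9.

\bibitem[Dasgupta et al.(2010)]{DKS10}
Dasgupta, A., Kumar, R., \& Sarl\'os, T. (2010).
A sparse Johnson--Lindenstrauss transform.
\emph{ACM Symposium on Theory of Computing}, 341--350. arXiv:1004.4240.

\bibitem[Freedman(1975)]{F75}
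Freedman, D.~A. (1975).
On tail probabilities for martingales.
\emph{Annals of Probability}, 3, 100--118.

\bibitem[Freksen et al.(2018)]{FKL18}
Freksen, C.~B., Kamma, L., \& Larsen, K.~G. (2018).
Fully understanding the hashing trick.
\emph{Advances in Neural Information Processing Systems}. arXiv:1805.08539.

\bibitem[Jagadeesan(2019)]{J19}
Jagadeesan, M. (2019).
Understanding sparse JL for feature hashing.
\emph{Advances in Neural Information Processing Systems}. arXiv:1903.03605.

\bibitem[Kane and Nelson(2010)]{KN10}
Kane, D.~M., \& Nelson, J. (2010).
A derandomized sparse Johnson--Lindenstrauss transform.
arXiv:1006.3585.

\bibitem[Li(2024)]{Li24}
Li, Y. (2024).
Probability tools for sequential random projection.
arXiv:2402.14026.

\bibitem[Liberty et al.(2008)]{LAS08}
Liberty, E., Ailon, N., \& Singer, A. (2008).
Dense fast random projections and lean Walsh transforms.
\emph{APPROX--RANDOM}, 512--522.

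\bibitem[Pinelis(1994)]{P94}
Pinelis, I. (1994).
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22, 1679--1706.

\bibitem[Skorski et al.(2022)]{STT22}
Skorski, M., Temperoni, A., \& Theobald, M. (2022).
Robust and provable guarantees for sparse random embeddings.
arXiv:2202.10815.

\bibitem[Weinberger et al.(2009)]{W09}
Weinberger, K., Dasgupta, A., Attenberg, J., Langford, J., \& Smola, A. (2009).
Feature hashing for large scale multitask learning.
\emph{International Conference on Machine Learning}. Corrected version: arXiv:0902.2206.

\end{thebibliography}

\appendix

\section{Infinitely Many Features}
\label{app:infinite}

\begin{proof}[Proof of Theorem~\ref{th:main} for $x\in\ell_2$]
The terms of~\eqref{eq:phi} are orthogonal in mean square, so the series converges in mean square. Hence $Z_d\to Z:=\nbr{x}_\phi^2-1$ in probability as $d\to\infty$. The derivation of~\eqref{eq:mgf} needs only $\sum_{j\le d}x_j^2\le1$, so~\eqref{eq:mgf} holds for every $d$.

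Let $0<t<\epsilon$. Either $Y_d=Z_d$ or $|Y_d|\ge\epsilon$, so $|Z_d|\ge t$ implies $|Y_d|\ge t$. By Markov's inequality,
\[
\Pr[\,|Z|\ge\epsilon\,]\le\liminf_{d\to\infty}\Pr[\,|Z_d|\ge t\,]\le 2e^{-\lambda t}/\delta .
\]
The right side tends to $2\delta$ as $t\uparrow\epsilon$.
\end{proof}

\section{Individual Buckets}
\label{app:large}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Keep $\lambda$, $S_j$, $Z_j$ and $\tau$ from the proof of Theorem~\ref{th:main}. Put $L=\log(1/\delta)$, $K=\log(m/\delta)$ and
\[
\eta=\sqrt{\frac{\epsilon}{LK}},\qquad \mu=\frac{\sqrt8}{\eta},\qquad B=\frac{\sqrt2}{\lambda\eta}.
\]
Then $\nbr{x}_\infty\le\eta$, $\mu B=2K$ and $\mu^2/m=8LK/(\epsilon m)\le K$.

Fix a bucket $i$. Let $\tau_i$ be the first $j$ with $|(S_j)_i|\ge B$, or $\infty$ if there is none, and let $W_j=(S_{\min(j,\tau_i)})_i$. Given $h(k)$ and $\xi(k)$ for all $k<j$, we have $\mu W_j=\mu W_{j-1}+\xi(j)v_{h(j)}$, where $v=\mu x_je_i$ if $\tau_i\ge j$ and $v=0$ otherwise. In both cases $\nbr{v}_2^2\le\mu^2x_j^2\le8$. Iterating Lemma~\ref{lem:step} gives $\Eb\cosh(\mu W_d)\le e^{\mu^2/m}\le e^K$, and by Markov's inequality
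\[
\Pr[\tau_i\le d]\le 2e^{K-\mu B}=2\delta/m .
\]

Now let $\tau'=\min(\tau,\tau_1,\dots,\tau_m)$ and redefine $Y_j=Z_{\min(j,\tau')}$. Equation~\eqref{eq:v} holds with $\tau'$ in place of $\tau$. If $\tau'\ge j$, then $\nbr{S_{j-1}}_\infty\le B$ and $\nbr{S_{j-1}}_2^2\le2$. The vector $v$ in~\eqref{eq:v} therefore always satisfies
\[
\nbr{v}_\infty\le2\lambda\eta B=\sqrt8
\qquad\text{and}\qquad
\nbr{v}_2^2\le8\lambda^2x_j^2 .
\]
So~\eqref{eq:mgf} follows from Lemma~\ref{lem:step} as before, and $\Pr[\,|Y_d|\ge\epsilon\,]\le2\delta$.

If $|Z_d|\ge\epsilon$, then either $\tau_i\le d$ for some $i$, or $\tau'=\tau\le d$ and $|Y_d|\ge\epsilon$. These events have total probability at most $m\cdot2\delta/m+2\delta=4\delta$.
\end{proof}

\end{document}
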